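\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Low rank matrices under random noise]{Low rank matrices under random noise: A short proof of the O'Rourke--Vu--Wang bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
O'Rourke, Vu, and Wang showed that the leading singular vectors of a low rank matrix are far more stable under random noise than the Davis--Kahan--Wedin theorem predicts. We give a short, self-contained proof of their theorem, with a smaller constant and a smaller failure probability. It consists of one triangle inequality, used with two projections, and one application of Fubini's theorem.

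The argument also applies to singular subspaces, where it removes a dimensional factor that those authors expected to be unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

Every real $m\times n$ matrix $A$ has a singular value decomposition
$$ A=\sum_{i=1}^{\min\{m,n\}}\sigma_i u_i v_i^\T,\qquad \sigma_1\ge\sigma_2\ge\dots\ge0, $$
with orthonormal left singular vectors $u_i\in\R^m$ and orthonormal right singular vectors $v_i\in\R^n$. Principal component analysis and low rank approximation both keep the first few terms of this sum, so it matters how these terms respond to errors in $A$.

\subsection{The perturbation problem}
Let $E$ be another real $m\times n$ matrix, and write $\sigma_i',u_i',v_i'$ for the singular values and vectors of $A+E$. If a decomposition is not unique, any choice is allowed.

\begin{question}
How large can the angle between $v_1$ and $v_1'$ be?
\end{question}

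Angles are taken in $[0,\pi/2]$, and $\|\cdot\|$ is the Euclidean or the spectral norm. Put $\sigma_i:=0$ for $i>\min\{m,n\}$, and define the gaps $\delta_j:=\sigma_j-\sigma_{j+1}$ and $\delta:=\delta_1$. A bound with a vanishing gap in a denominator is vacuous, so we assume that such gaps are positive. The classical answer, which follows from the work of Davis and Kahan \cite{DK} and Wedin \cite{W}, is
\begin{equation}\label{eq:classical}
\sin\angle(v_1,v_1')\le 2\frac{\|E\|}{\delta};
\end{equation}
see \cite[Theorem 4]{OVW}. We will not use this bound.

\subsection{The random setting}
An $n\times n$ matrix of independent random signs has norm about $2\sqrt n$. For such noise, \eqref{eq:classical} says nothing until $\delta$ has order $\sqrt n$. Vu \cite{V} found that a much smaller gap suffices when $A$ has small rank $r$ and $\sigma_1$ is large. O'Rourke, Vu, and Wang \cite{OVW} sharpened this result and extended it to a wide class of noise. The purpose of this note is to simplify the proof of their main theorem.

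\subsection{Preliminaries: The noise model}
We work under the hypothesis of \cite{OVW}, which does not require independent entries.

\begin{definition}
Let $C_1,c_1,\gamma>0$. A random $m\times n$ matrix $E$ is called \emph{$(C_1,c_1,\gamma)$-concentrated} when
\begin{equation}\label{eq:conc}
\Prob(|x^\T Ey|>s)\le C_1\exp(-c_1s^\gamma)
\end{equation}
for each $s>0$ and each fixed pair of unit vectors $x\in\R^m$, $y\in\R^n$.
\end{definition}

For example, by Hoeffding's inequality, a matrix with independent centered entries in $[-1,1]$ is $(2,\frac12,2)$-concentrated.

\section{Main results}

From now on $A$ is deterministic and has rank $r\ge1$.

\begin{theorem}\label{thm:main}
Let $E$ be $(C_1,c_1,\gamma)$-concentrated and let $t>0$. Outside an event of probability at most
\begin{equation}\label{eq:prob}
C_1 9^{2r}\exp\left(-c_1r\frac{t^\gamma}{2^\gamma}\right),
\end{equation}
both $\sin\angle(u_1,u_1')$ and $\sin\angle(v_1,v_1')$ are at most
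\begin{equation}\label{eq:main}
2\left(\frac{tr^{1/\gamma}}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta}\right).
\end{equation}
\end{theorem}

\begin{remark}
The main theorem of O'Rourke, Vu, and Wang \cite[Theorem 14]{OVW} is the same statement with $4\sqrt2$ in place of the factor $2$ in \eqref{eq:main}, and with
\begin{equation}\label{eq:oldprob}
54C_1\exp\left(-c_1\frac{\delta^\gamma}{8^\gamma}\right)+2C_19^{2r}\exp\left(-c_1r\frac{t^\gamma}{4^\gamma}\right)
\end{equation}
in place of \eqref{eq:prob}. The second term of \eqref{eq:oldprob} alone exceeds \eqref{eq:prob}. Thus Theorem \ref{thm:main} implies their theorem for all values of the parameters.
\end{remark}

The proof extends to subspaces. Let
$$ P_k:=\sum_{i\le k}u_iu_i^\T,\qquad Q_k:=\sum_{i\le k}v_iv_i^\T,\qquad \eta_k:=\|P_kEQ_k\|, $$
and define $P_k',Q_k'$ in the same way from $A+E$. The number
$$ S_j:=\max\{\|(I-P_j)P_j'\|,\ \|(I-Q_j)Q_j'\|\} $$
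is the sine of the largest principal angle between the leading $j$-dimensional singular subspaces of $A$ and $A+E$, on whichever side it is larger.

\begin{theorem}\label{thm:subspace}
For every matrix $E$ and all $1\le j\le k\le r$,
\begin{equation}\label{eq:subdet}
S_j\le2\left(\frac{\eta_k}{\delta_j}+\frac{\|E\|}{\sigma_j-\sigma_{k+1}}+\frac{\|E\|^2}{(\sigma_j-\sigma_{k+1})\delta_j}\right).
\end{equation}
If $E$ is $(C_1,c_1,\gamma)$-concentrated and $t>0$, then outside one event of probability at most \eqref{eq:prob},
\begin{equation}\label{eq:subrand}
S_j\le2\left(\frac{tr^{1/\gamma}}{\delta_j}+\frac{\|E\|}{\sigma_j}+\frac{\|E\|^2}{\sigma_j\delta_j}\right)\qquad\text{for all }1\le j\le r.
\end{equation}
\end{theorem}

The bound corresponding to \eqref{eq:subrand} in \cite[Theorem 18]{OVW} has the factor $4\sqrt{2j}$ in front. Its authors expected that $\sqrt j$ could be removed, and \eqref{eq:subrand} confirms this.

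\subsection{Related results}
The closest argument is the original one. From \cite{OVW} we take the quantity $\eta_r$ and the plan of estimating the perturbed vector first outside the range of $A$ and then inside it. K.~Wang \cite[Theorem 9]{KW} later used an approach similar to that of \cite{OVW} to obtain a subspace bound for arbitrary noise, in terms of upper bounds on $\eta_r$ and $\|E\|$. It assumes that the gap is at least twice the first of these, and it retains a factor $\sqrt j$. For $j=1$ it agrees with our inequality \eqref{eq:det} up to constants, so in that case our contribution is the proof.

Two other ingredients are old. Handling left and right singular vectors through a pair of coupled inequalities goes back to Wedin \cite{W}. Estimating a norm with random test vectors is familiar in numerical analysis \cite{D}, and the volume comparison in Lemma \ref{lem:tail} is the one underlying the usual bound on the size of a net. Estimates with both a small and a large gap, as in \eqref{eq:subdet}, appear in Nakatsukasa's work on Ritz vectors \cite{N}.

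For Gaussian noise, isotropic local laws remove the third term of \eqref{eq:main} under additional hypotheses \cite{OVW2,KW}. Liu, Wang, and Wang \cite{LWW} study the bias of this kind that remains when the variances are unequal. These results use much more than \eqref{eq:conc}. Tran and Vu \cite{TV} prove a deterministic bound by contour integration when $\delta_j\ge4\|E\|$; we return to it in Section \ref{sec:app}.

\section{Overview and outline}

Write $P:=P_r$ and $Q:=Q_r$ for the projections onto the column and row spaces of $A$, and put
$$ \eta:=\eta_r=\|PEQ\|\le\|E\|. $$
We will show that, for \emph{every} matrix $E$,
\begin{equation}\label{eq:det}
\max\{\sin\angle(u_1,u_1'),\sin\angle(v_1,v_1')\}
\le2\left(\frac{\eta}{\delta}+\frac{\|E\|}{\sigma_1}+\frac{\|E\|^2}{\sigma_1\delta}\right).
\end{equation}
Randomness then enters once, through a tail bound for $\eta$.

The proof in \cite{OVW} passes through eight auxiliary statements (Proposition 26 and Lemmas 27--33 there). Three of its stages are absent here.

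\begin{enumerate}
\item \emph{Control of random denominators.} That proof divides by $\sigma_1'$ and by $\sigma_1'-\sigma_2$, and must first show that each is likely to be large. We instead treat $\sigma_1-\sigma_1'\le\eta$ as one more additive error in the singular vector equation. We then divide only by $\sigma_1$ and $\delta$, so no gap event or case distinction arises. This is why the first term of \eqref{eq:oldprob} disappears.
\item \emph{Symmetrization.} That proof moves to symmetric matrices of size $m+n$, transfers the concentration property to them, and transfers the angles back. We work with $A$ and $E$ directly.
\item \emph{Nets.} That proof needs a covering bound, a comparison of the norm with a maximum over a net, and a union bound. We test $E$ on a single random pair of vectors.
\end{enumerate}

Sections \ref{sec:tools} and \ref{sec:mainproof} contain the whole proof of Theorem \ref{thm:main}. They quote no result from perturbation theory or random matrix theory. Section \ref{sec:subproof} treats subspaces, and Section \ref{sec:app} gives an application.

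\section{Preliminary tools}\label{sec:tools}

\begin{lemma}\label{lem:proj}
For every matrix $E$ and every orthogonal projection $\Pi$ on $\R^m$,
$$ \sigma_1\|\Pi u_1'\|\le\|\Pi Av_1'\|+\|\Pi Ev_1'\|+\eta. $$
\end{lemma}

\begin{proof}
We have $\sigma_1'=\|A+E\|\ge u_1^\T(A+E)v_1\ge\sigma_1-\eta$. Hence $\sigma_1\|\Pi u_1'\|\le\|\Pi(\sigma_1'u_1')\|+\eta$. Now substitute $\sigma_1'u_1'=Av_1'+Ev_1'$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $E$ is $(C_1,c_1,\gamma)$-concentrated, then for every $s>0$,
$$ \Prob(\eta>s)\le C_19^{2r}\exp(-c_1(s/2)^\gamma). $$
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be the unit balls of the column and row spaces of $A$; both have dimension $r$. Draw $(x,y)$ uniformly from $B\times B'$, independently of $E$.

For fixed $E$, the maximum of $|x^\T Ey|$ on $B\times B'$ is $\eta$. Choose $(x_0,y_0)\in B\times B'$ with $x_0^\T Ey_0=\eta$. The set $\frac19(8x_0+B)\times\frac19(8y_0+B')$ lies in $B\times B'$ and has probability $9^{-2r}$. On this set, bilinearity gives
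$$ x^\T Ey\ge\frac{64-8-8-1}{81}\,\eta\ge\frac\eta2. $$
Therefore
$$ 9^{-2r}\,\Prob(\eta>s)\le\Prob(x^\T Ey>s/2)\le C_1\exp(-c_1(s/2)^\gamma). $$
The first inequality follows by conditioning on $E$. The second follows from \eqref{eq:conc} by conditioning on $(x,y)$, since $\|x\|,\|y\|\le1$.
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:subspace}}

Transposing $A$ and $E$ exchanges left and right singular vectors, and it preserves the singular values, $\|E\|$, and each $\eta_k$. So every estimate below for one side holds for the other side as well.

\subsection{The leading singular vectors}\label{sec:mainproof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $u:=u_1'$ and $v:=v_1'$, and set
\begin{align*}
a&:=\max\{\|(I-P)u\|,\ \|(I-Q)v\|\},\\
b&:=\max\{\|(P-P_1)u\|,\ \|(Q-Q_1)v\|\}.
\end{align*}
The two sines are $\|(I-P_1)u\|$ and $\|(I-Q_1)v\|$, so both are at most $a+b$.

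First take $\Pi=I-P$. Then $\Pi A=0$, so Lemma \ref{lem:proj} and its transpose give
$$ \sigma_1a\le\|E\|+\eta\le2\|E\|. $$

Next take $\Pi=P-P_1$. Then $\Pi A=\sum_{i=2}^r\sigma_iu_iv_i^\T$, so $\|\Pi Av\|\le\sigma_2b$. Splitting $v=Qv+(I-Q)v$ shows that $\|\Pi Ev\|\le\eta+\|E\|a$. Lemma \ref{lem:proj} and its transpose now give
$$ \sigma_1b\le\sigma_2b+2\eta+\|E\|a. $$

Thus $a\le2\|E\|/\sigma_1$ and $b\le(2\eta+2\|E\|^2/\sigma_1)/\delta$. Adding these proves \eqref{eq:det}, and Lemma \ref{lem:tail} with $s=tr^{1/\gamma}$ finishes the proof.
\end{proof}

\subsection{Singular subspaces}\label{sec:subproof}
We repeat the argument with matrices in place of $u$ and $v$. The factor $\sqrt j$ in \cite{OVW} comes from estimating their columns one at a time.

\begin{proof}[Proof of Theorem \ref{thm:subspace}]
Let $U$ and $V$ have columns $u_1',\dots,u_j'$ and $v_1',\dots,v_j'$, and let $D:=\mathrm{diag}(\sigma_1',\dots,\sigma_j')$. Then $UD=AV+EV$. Every unit vector $y\in\mathrm{Span}\{v_1,\dots,v_j\}$ satisfies
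$$ \|(A+E)y\|\ge\|P_k(A+E)y\|=\|Ay+P_kEQ_ky\|\ge\sigma_j-\eta_k, $$
so $\sigma_j'\ge\sigma_j-\eta_k$ by the minimax principle. Also, $\sigma_j'\|M\|\le\|MD\|$ for any matrix $M$ with $j$ columns. This is trivial if $\sigma_j'=0$, and otherwise it follows from $M=(MD)D^{-1}$. Taking $M=\Pi U$ for an orthogonal projection $\Pi$, and using $\|\Pi U\|\le1$, we obtain
\begin{equation}\label{eq:projmatrix}
\sigma_j\|\Pi U\|\le\|\Pi AV\|+\|\Pi EV\|+\eta_k.
\end{equation}

We have $S_j\le a+b$, where now
\begin{align*}
a&:=\max\{\|(I-P_k)U\|,\ \|(I-Q_k)V\|\},\\
b&:=\max\{\|(P_k-P_j)U\|,\ \|(Q_k-Q_j)V\|\}.
\end{align*}
For $\Pi=I-P_k$, the matrix $\Pi A=\Pi A(I-Q_k)$ has norm $\sigma_{k+1}$, so $\|\Pi AV\|\le\sigma_{k+1}a$. For $\Pi=P_k-P_j$, we likewise have $\|\Pi AV\|\le\sigma_{j+1}b$, and the splitting $V=Q_kV+(I-Q_k)V$ gives $\|\Pi EV\|\le\eta_k+\|E\|a$. By \eqref{eq:projmatrix} and its transpose,
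$$ (\sigma_j-\sigma_{k+1})a\le2\|E\|\qquad\text{and}\qquad\delta_jb\le2\eta_k+\|E\|a. $$
This proves \eqref{eq:subdet}. For \eqref{eq:subrand}, take $k=r$ and apply Lemma \ref{lem:tail} with $s=tr^{1/\gamma}$.
\end{proof}

\begin{remark}
The recursive bound for individual vectors \cite[Theorem 22]{OVW} follows from \eqref{eq:subrand}. For $i<j$ we have $v_j'\perp v_i'$, and so $|v_i^\T v_j'|\le\sin\angle(v_i,v_i')$. Hence
$$ \sin^2\angle(v_j,v_j')=\sum_{i<j}(v_i^\T v_j')^2+\|(I-Q_j)v_j'\|^2\le\sum_{i<j}\sin^2\angle(v_i,v_i')+S_j^2. $$
\end{remark}

\section{An application: Moderate gaps}\label{sec:app}

Since $k$ is free in \eqref{eq:subdet}, that bound is useful even when $A$ has full rank. Fix $j\le r$, let $k\ge j$ be the least index with $\sigma_{k+1}\le\sigma_j/2$, and put $\xi:=\max_{i,l\le k}|u_i^\T Ev_l|$. Assuming $4\|E\|\le\delta_j\le\sigma_j/4$, Tran and Vu \cite[Theorem 2.3]{TV} prove that
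$$ S_j\le24\sqrt2\left(\frac{\|E\|}{\sigma_j}\log\frac{6\sigma_1}{\delta_j}+\frac{k^2\xi}{\delta_j}\right). $$
Our argument recovers this without the logarithm and with one factor of $k$ fewer.

\begin{corollary}
With this notation, if $4\|E\|\le\delta_j$, then
$$ S_j\le5\frac{\|E\|}{\sigma_j}+2\frac{k\xi}{\delta_j}. $$
\end{corollary}

\begin{proof}
The number $\eta_k$ is the norm of the $k\times k$ matrix $(u_i^\T Ev_l)_{i,l\le k}$, so $\eta_k\le k\xi$. Insert this in \eqref{eq:subdet}, together with $\sigma_j-\sigma_{k+1}\ge\sigma_j/2$ and $\|E\|/\delta_j\le1/4$.
\end{proof}

\end{document}
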